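# The vacuum optimizes output eigenvalue and norm ratios of products of one-mode phase-covariant Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove sharp constraints on the shape of the output spectrum of any finite product of one-mode phase-covariant quantum Gaussian channels, for arbitrary entangled inputs. The ratio of each output eigenvalue to the largest one is minimized by the vacuum input. For one mode, the vacuum also minimizes the ratio of each eigenvalue to the preceding one. For $1\le p<q\le\infty$, the vacuum maximizes the ratio between the Schatten $q$ and $p$ norms of the same output state. This reverse Hölder inequality is a noncommutative version of Carlen's inequality for Husimi functions, and its case $p=1$ is the known maximum output purity theorem. As a consequence we determine, for $p<q<\infty$ and $q>1$, the $p\to q$ norm of the one-mode quantum-limited amplifier on the output states of a noisy phase-covariant Gaussian channel. The main tool for many modes is a family of sharp Stam inequalities, which we prove with a weak heterodyne measurement.

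## I. Introduction

Phase-covariant quantum Gaussian channels describe light in fibers and amplifiers, and their capacities are governed by the spectra of their output states [3]. Much is known about how concentrated these spectra can be. The output of the vacuum majorizes every other output, and so has the smallest entropy and the largest Schatten norms [4–6]. The outputs of the Fock states are ordered by majorization [7]. De Palma, Trevisan and Giovannetti proved that, for one mode, thermal inputs minimize the output entropy at fixed input entropy [1]. This is now known for many modes for thermal attenuators and additive noise [8, 9]. Gaussian inputs are also known to minimize the output Rényi entropies of order at least one of every Gaussian channel [10].

The proof in [1] suggests a different question. It starts from the $p\to q$ norms of the quantum-limited amplifier [2], and tunes $p$ until the maximizer is a thermal state of prescribed temperature. Suppose that the light has already crossed a noisy channel when it reaches the amplifier. Thermal states colder than that noise are then unavailable. What replaces them as maximizers? The question is nontrivial even without the amplifier: *what is the $p\to q$ norm of the identity on the outputs of a Gaussian channel, and how fast can the eigenvalues of an output fall?*

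Majorization does not answer this, since for $p>1$ it bounds both norms from the same side. Take a one-mode spectrum with one small fixed eigenvalue and the remaining weight distributed as in a very hot thermal state. It is majorized by the output of the vacuum. Yet the ratio of its second to its first eigenvalue is close to $0$, and the ratio of its $q$ and $p$ norms is close to $1$.

We answer the question for products of one-mode Gaussian channels that are all phase-covariant or all phase-contravariant. Let $\sigma$ be any output, let $\omega$ be the output of the vacuum, and let $\lambda_0\ge\lambda_1\ge\dots$ denote eigenvalues. We prove
$$
\frac{\lambda_k(\sigma)}{\lambda_0(\sigma)}\ge\frac{\lambda_k(\omega)}{\lambda_0(\omega)}\quad(k\ge0),\qquad
\frac{\|\sigma\|_q}{\|\sigma\|_p}\le\frac{\|\omega\|_q}{\|\omega\|_p}\quad(1\le p<q\le\infty).
$$
For one mode we also prove that no gap between consecutive levels of $-\ln\sigma$ exceeds the level spacing of $-\ln\omega$, which strengthens the majorization theorem of [4]. We then solve the one-mode amplifier problem. The curve of exponents found in [1] turns out to be the exact boundary of the region where the vacuum input is optimal.

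These results have commutative predecessors. Carlen proved the sharp reverse Hölder inequality for Husimi functions of pure states [11], which is closely related to Janson's strong hypercontractivity [12]. Nicola and Tilli proved that the decreasing rearrangement of such a function of one mode has logarithmic derivative at least $-1$ [13]. We know of no earlier operator version of either statement, apart from the case $p=1$.

We follow Carlen in combining a bound on a Fisher information with an entropy inequality. In the quantum setting, each $p$ requires a different Fisher information. The quantum Stam inequality of [14], and the sharp one implied by [8, 9], concern the Kubo–Mori information, which corresponds to $p\to\infty$. Related sharp logarithmic Sobolev inequalities are known for one mode [15] and, at order two, for many modes [9]. We prove the family we need by studying a minimizer. The plan of showing that a penalized minimizer has zero thermal-balance defect comes from [8], and the intertwining property of this defect goes back to [16]. In place of the interpolation theorem of [8], we perturb the minimizer with a weak measurement.

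Section II fixes the notation, and Section III contains the theorems. The technical lemmas are in the Appendix.

## II. Bosonic Gaussian systems

We consider $n$ modes with ladder operators $a_1,\dots,a_n$, and write $a$ when one mode is singled out. For $X\ge0$ and $p>0$ we put $\|X\|_p=(\operatorname{Tr}X^p)^{1/p}$, and $\|X\|_\infty$ is the operator norm. The von Neumann entropy is denoted by $S$. The one-mode thermal states are
$$
\omega_z=(1-z)\sum_{k\ge0}z^k|k\rangle\langle k|,\qquad \|\omega_z\|_p=\frac{1-z}{(1-z^p)^{1/p}},\qquad 0\le z<1 .
$$

The quantum-limited amplifier $\mathcal A_\kappa$ of gain $\kappa\ge1$ has Kraus operators
$$
M_m=\frac{(\sqrt x\,a^\dagger)^m}{\sqrt{m!}}\;\kappa^{-aa^\dagger/2},\qquad x=1-\frac1\kappa,\qquad m\ge0 . \tag{1}
$$
Gains multiply under composition, and $\mathcal A_\kappa(\omega_z)=\omega_{z'}$ with $1-z'=(1-z)/\kappa$.

Throughout, $\Phi=\Phi_1\otimes\dots\otimes\Phi_n$ is a product of one-mode Gaussian channels that are all phase-covariant or all phase-contravariant. We write its output on the vacuum as
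$$
\omega=\omega_{x_1}\otimes\dots\otimes\omega_{x_n}.
$$
A phase-covariant channel is a quantum-limited attenuator followed by a quantum-limited amplifier [4, 5]. A phase-contravariant channel is a phase-covariant one followed by the transposition [17]. Hence every output of $\Phi$ has the spectrum of a state
$$
\sigma=(\mathcal A_{\kappa_1}\otimes\dots\otimes\mathcal A_{\kappa_n})(\rho),\qquad \kappa_\alpha=\frac1{1-x_\alpha}. \tag{2}
$$

We now define the Fisher informations. Let $\tau$ be an $n$-mode state of finite energy, with eigenvalues $\tau_i$ and a complete orthonormal set of eigenvectors $\psi_i$. Fix a mode, and put $E(\tau)=\operatorname{Tr}\tau a^\dagger a$ and
$$
T_{ij}=|\langle\psi_i|a|\psi_j\rangle|^2 .
$$
Eigenvectors with positive eigenvalue lie in the domains of $a$ and $a^\dagger$. So $T_{ij}$ is defined unless $\tau_i=\tau_j=0$, and we omit such pairs from all sums. We have
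$$
\sum_{i,j}\tau_jT_{ij}=E(\tau),\qquad\sum_{i,j}\tau_iT_{ij}=E(\tau)+1 . \tag{3}
$$
We call $\tau$ *regular* if $T_{ij}=0$ whenever $\tau_i>0=\tau_j$. For regular $\tau$ we write
$$
\langle f(u)\rangle_\tau=\sum_{i,j:\ \tau_j>0}\tau_j\,T_{ij}\,f(\tau_i/\tau_j),
$$
so that $\langle u-1\rangle_\tau=1$. For $0<\theta\le1$, the Fisher information of order $\theta$ is
$$
J_\theta(\tau)=\big\langle(u-1)(u^\theta-1)\big\rangle_\tau \tag{4}
$$
if $\tau$ is regular, and $+\infty$ otherwise. It is the squared length of $[a,\tau]$ in a monotone metric [18]. It is strictly positive and invariant under displacements, and $J_\theta(\omega_z)=z^{-\theta}-1$. We write $E^\alpha$ and $J^\alpha_\theta$ when the mode must be specified.

## III. Gaussian optimization

The eigenvalues, and the norms with $p\ge1$, are continuous in trace norm. When bounding them we may therefore assume in (2) that all $x_\alpha>0$ and that $\rho=\sum_{r}|\varphi_r\rangle\langle\varphi_r|$ is a finite sum supported on finitely many Fock states.

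Introduce $n$ auxiliary modes $b_\alpha$ with Fock basis $|m\rangle$, $m\in\mathbb N^n$, and define
$$
K\,|m\rangle|r\rangle=(M_{m_1}\otimes\dots\otimes M_{m_n})\,\varphi_r,\qquad c_\alpha=b_\alpha/\sqrt{x_\alpha}.
$$
From (1),
$$
KK^\dagger=\sigma,\qquad Kc_\alpha^\dagger=a_\alpha^\dagger K,\qquad c_\alpha K^\dagger=K^\dagger a_\alpha,\qquad[c_\alpha,c_\beta^\dagger]=\frac{\delta_{\alpha\beta}}{x_\alpha}. \tag{5}
$$
The Fock matrix elements of $K$ decay exponentially. The ranges of $K$ and $K^\dagger$ thus lie in the domain of every polynomial in the ladder operators. Let $\lambda_i,\psi_i$ be the eigenvalues and eigenvectors of $\sigma$. For $\lambda_i>0$ put $\chi_i=K^\dagger\psi_i/\sqrt{\lambda_i}$. These vectors are orthonormal, and $K\chi_i=\sqrt{\lambda_i}\,\psi_i$.

By (5), $K$ intertwines two sets of ladder operators with different commutators. We first express this in terms of the spectrum.

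**Lemma 1 (sum rules).** *Under the assumptions above, fix a mode $\alpha$ and put $x=x_\alpha$. Then $\sigma$ is regular, and for every $i$ with $\lambda_i>0$*
$$
\sum_j(T_{ij}-T_{ji})=1,\qquad
\sum_{j:\ \lambda_j>0}\Big(\frac{\lambda_i}{\lambda_j}T_{ij}-\frac{\lambda_j}{\lambda_i}T_{ji}\Big)\le\frac1x . \tag{6}
$$

*Proof.* The vector $a^\dagger\psi_i=Kc^\dagger\chi_i/\sqrt{\lambda_i}$ lies in the support of $\sigma$, which gives regularity. The first rule is $\|a^\dagger\psi_i\|^2-\|a\psi_i\|^2=1$. From (5),
$$
c\chi_i=\sum_{j:\ \lambda_j>0}\sqrt{\lambda_j/\lambda_i}\;\langle\psi_j|a|\psi_i\rangle\,\chi_j .
$$
Hence $\|c\chi_i\|^2=\sum_j(\lambda_j/\lambda_i)T_{ji}$, and Bessel's inequality gives $\|c^\dagger\chi_i\|^2\ge\sum_j(\lambda_i/\lambda_j)T_{ij}$. The second rule follows from $\|c^\dagger\chi_i\|^2-\|c\chi_i\|^2=1/x$. ∎

**Theorem 2 (eigenvalue ratios).** *For every output state $\sigma$ of $\Phi$ and every $k\ge0$,*
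$$
\frac{\lambda_k(\sigma)}{\lambda_0(\sigma)}\ge\frac{\lambda_k(\omega)}{\lambda_0(\omega)}, \tag{7}
$$
$$
\lambda_{k+1}(\sigma)\ge\big(\max_\alpha x_\alpha\big)\,\lambda_k(\sigma). \tag{8}
$$
*The vacuum input saturates (8) for $k=0$, and for all $k$ if $n=1$.*

*Proof.* We start with (8). Suppose $\lambda_{k+1}<x\lambda_k$ with $x=x_\alpha$. Sum (6) over $i\in I=\{0,\dots,k\}$. The terms with $j\in I$ cancel, leaving
$$
\sum_{i\in I,\ j\notin I,\ \lambda_j>0}\Big(\frac{x\lambda_i}{\lambda_j}T_{ij}-\frac{x\lambda_j}{\lambda_i}T_{ji}\Big)\le k+1=\sum_{i\in I,\ j\notin I}(T_{ij}-T_{ji}).
$$
On the left, $x\lambda_i/\lambda_j>1$ and $x\lambda_j/\lambda_i<1$. On the right, the terms with $\lambda_j=0$ are nonpositive by regularity, and some $T_{ij}$ is positive. So the left side strictly exceeds the right side, a contradiction.

For (7), put $t=\lambda_k(\omega)/\lambda_0(\omega)$ and $D=\{m\in\mathbb N^n:x^m\ge t\}$, in multi-index notation. The set $D$ has at least $k+1$ elements. Let $P$ be a polynomial whose monomials have exponents in $D$, and let $\bar P$ have the conjugate coefficients. Then $\partial^m\bar P=0$ for $m\notin D$. Normal ordering gives the Newman–Shapiro identities [19]
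$$
\|P(a^\dagger)\psi_0\|^2=\sum_{m\in D}\frac{\|(\partial^m\bar P)(a)\psi_0\|^2}{m!},\qquad
\|P(c^\dagger)\chi_0\|^2=\sum_{m\in D}\frac{\|(\partial^m\bar P)(c)\chi_0\|^2}{x^m\,m!}. \tag{9}
$$
For any polynomial $R$, (5) gives $R(c)\chi_0=K^\dagger R(a)\psi_0/\sqrt{\lambda_0}$. Since $K$ has operator norm $\sqrt{\lambda_0}$, we get $\|R(c)\chi_0\|\le\|R(a)\psi_0\|$. By (9), the vector $v=P(c^\dagger)\chi_0$ then satisfies
$$
\|Kv\|^2=\lambda_0\|P(a^\dagger)\psi_0\|^2\ge t\lambda_0\|v\|^2 .
$$
If $P\ne0$, some derivative of $\bar P$ is a nonzero constant, so $v\ne0$ by (9). These vectors therefore form a space of dimension $|D|\ge k+1$. The min–max principle for $K^\dagger K$ gives $\lambda_k\ge t\lambda_0$. ∎

For $n=1$ and $x>0$, (8) says that $\lambda_k(\sigma)/x^k$ is nondecreasing. Whenever $\operatorname{Tr}\sigma^r<\infty$, the eigenvalues of $\sigma^r/\operatorname{Tr}\sigma^r$ therefore cross those of $\omega_{x^r}$ at most once, from below. Hence
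$$
\omega_{x^r}\ \text{ majorizes }\ \sigma^r/\operatorname{Tr}\sigma^r . \tag{10}
$$
The case $r=1$ is the theorem of [4].

For many modes, the role of (10) is played by the following inequality.

**Theorem 3 (Stam inequalities of order $\theta$).** *Let $0<\theta\le1$, and let $\tau$ be an $n$-mode state of finite energy with $J^\alpha_\theta(\tau)<\infty$ for all $\alpha$. Then*
$$
S(\tau)\ge\sum_{\alpha=1}^nS(\omega_{z_\alpha}),\qquad z_\alpha=\big(1+J_\theta^\alpha(\tau)\big)^{-1/\theta}. \tag{11}
$$
*Products of thermal states of positive temperature attain equality.*

*Proof.* The case $\theta=1$ follows from $\theta<1$ by monotone convergence in (4), so let $\theta<1$. Fix $C_1,\dots,C_n>0$ and $\varepsilon>0$, and consider
$$
F=S+\sum_\alpha\big(C_\alpha J^\alpha_\theta+\varepsilon E^\alpha\big).
$$
The states with energy at most a given value form a compact set on which $S$ is continuous [3]. The other terms are nonnegative and lower semicontinuous (Lemma 7). So $F$ has a minimizer $\xi$. Displacements change only the energy terms, hence $\operatorname{Tr}\xi a_\alpha=0$ for all $\alpha$.

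We show that $\xi$ is a product of thermal states. Fix a mode, define $z\in(0,1)$ by $J_\theta(\xi)=J_\theta(\omega_z)$, and put $N=z/(1-z)$. For $0<t<1-z$ set
$$
\eta=1-t,\qquad w=\frac z\eta,\qquad\kappa=\frac{1-z}{1-w},\qquad\nu=\frac{w\sqrt{\eta t}}{1-z}. \tag{12}
$$
Apply the following instrument to the chosen mode:

1. Amplify it with $\mathcal A_\kappa$.
2. Mix it with the vacuum on a beamsplitter of transmissivity $\eta$, and heterodyne the reflected beam, with outcome $y\in\mathbb C$.
3. Displace the transmitted beam by $-\nu y$.

Let $\xi_y$ be the resulting $n$-mode state, and let $\mathbb E$ be the average over $y$.

By Lemma 8, no Fisher information increases on average, and the other modes keep their average energies. The energy of the chosen mode changes on average by $-t\,(E(\xi)-N)/(1-z)$. Put $\ell(u)=u\ln u/(u-1)$. Since $\ln\kappa=Nt+O(t^2)$, Lemmas 9 and 10 give
$$
\limsup_{t\to0}\frac{\mathbb E\,S(\xi_y)-S(\xi)}t\le N\langle u\ln u\rangle_\xi-\langle\ell(u)\rangle_\xi=-\frac{\langle(1-zu)\,\ell(u)\rangle_\xi}{1-z}.
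$$
Minimality requires $\mathbb E\,F(\xi_y)\ge F(\xi)$, and therefore
$$
\varepsilon\,\big(E(\xi)-N\big)+\langle(1-zu)\,\ell(u)\rangle_\xi\le0 .
$$
By Lemma 11 both terms are nonnegative. Thus $E(\xi)=N$, and the same lemma shows that $\xi$ is the tensor product of $\omega_z$ with a state of the other modes. This holds for every mode.

Letting $\varepsilon\to0$ in $F(\tau)\ge F(\xi)$, we obtain
$$
S(\tau)+\sum_\alpha C_\alpha J^\alpha_\theta(\tau)\ge\sum_\alpha\inf_{0<z<1}\Big[S(\omega_z)+C_\alpha(z^{-\theta}-1)\Big].
$$
With $z=e^{-\beta}$, the $z$ derivative of the bracket is
$$
z^{-\theta-1}\Big(\frac{z^\theta\beta}{4\sinh^2(\beta/2)}-\theta C_\alpha\Big).
$$
The fraction is positive and increasing in $z$. We can thus choose $C_\alpha$ so that the infimum is attained at $z_\alpha$. The Fisher informations then cancel, and (11) follows. ∎

We can now compare two norms of the same output.

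**Theorem 4 (reverse Hölder inequality).** *For every output state $\sigma$ of $\Phi$ and all $1\le p<q\le\infty$,*
$$
\frac{\|\sigma\|_q}{\|\sigma\|_p}\le\frac{\|\omega\|_q}{\|\omega\|_p}=\prod_{\alpha=1}^n\frac{(1-x_\alpha^p)^{1/p}}{(1-x_\alpha^q)^{1/q}}. \tag{13}
$$
*For $n=1$, the inequality holds for all $0<p<q\le\infty$, provided $\|\sigma\|_p<\infty$.*

*Proof.* Put $\tau^{(r)}=\sigma^r/\operatorname{Tr}\sigma^r$. For $r>p$,
$$
\frac{d}{dr}\ln\|\sigma\|_r=-\frac{S(\tau^{(r)})}{r^2},
$$
and the same identity holds for $\omega$. Integrating from $p$ to $q$, we see that it suffices to prove
$$
S(\tau^{(r)})\ge\sum_\alpha S(\omega_{x_\alpha^r}). \tag{14}
$$
For $n=1$ this follows from (10), and it is trivial if $x=0$.

For general $n$, let $r>1$, take $\sigma$ as in Lemma 1, and write $\tau=\tau^{(r)}$. This state is regular and is bounded by a multiple of $\sigma$, so it has finite energy. Multiply the second rule in (6) by $\tau_i$ and sum over $i$. The subtracted series converges because $\tau_i/\lambda_i$ is bounded. Exchanging $i$ and $j$ in it gives
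$$
\sum_{i,j:\ \lambda_j>0}(\tau_i-\tau_j)\frac{\lambda_i}{\lambda_j}T_{ij}\le\frac1{x_\alpha}.
$$
Since $\lambda_i/\lambda_j=(\tau_i/\tau_j)^{1/r}$, the left side is $1+J^\alpha_{1/r}(\tau)$. Theorem 3 with $\theta=1/r$ then applies with $z_\alpha\ge x_\alpha^r$, and gives (14). ∎

In terms of Rényi entropies, (13) says that $(1-1/p)\,[S_p(\sigma)-S_p(\omega)]$ is nondecreasing for $p\ge1$. The results of [5, 6] say that it is nonnegative.

We return to the amplifier, and use the following known result.

**Theorem 5 ([2]; Theorem 3 of [1]).** *For $\kappa>1$ and $1<p<q<\infty$, the supremum of $\|\mathcal A_\kappa(\rho)\|_q/\|\rho\|_p$ over all one-mode states is attained by a thermal state.*

As in [1], let
$$
\phi(z,p)=\frac{1-z^{p-1}}{1-z^p},\qquad z'=1-\frac{1-z}\kappa .
$$

**Theorem 6 (norms of the amplifier on noisy states).** *Let $n=1$, and let $\Phi$ be nonconstant with vacuum output $\omega_x$, $x>0$. Let $\kappa>1$, $1<q<\infty$ and $0<p<q$. Among the inputs with $\|\Phi(\rho)\|_p<\infty$, the ratio*
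$$
\frac{\|\mathcal A_\kappa(\Phi(\rho))\|_q}{\|\Phi(\rho)\|_p}
$$
*is maximized by a thermal state. The vacuum is a maximizer if and only if $\phi(x,p)\le\phi(x',q)$. Otherwise the maximum equals the unrestricted one of Theorem 5.*

*Proof.* Suppose $\phi(x,p)>\phi(x',q)$, which forces $p>1$. By Lemma 12, the thermal maximizer $\omega_z$ of Theorem 5 has $z>x$ and is strictly better than $\omega_x$. Since $\Phi$ is nonconstant, $\omega_z$ is the output of a thermal input.

Suppose instead that $\phi(x,p)\le\phi(x',q)$. Lemma 12 gives $0<\phi(x',q)<\phi(x,q)$. So there is $r\in[p,q)$ with $\phi(x,r)=\phi(x',q)$, and necessarily $r>1$. By Lemma 12 and Theorem 5, $\omega_x$ attains the $r\to q$ norm of $\mathcal A_\kappa$. Together with Theorem 4, this gives for $\sigma=\Phi(\rho)$
$$
\frac{\|\mathcal A_\kappa(\sigma)\|_q}{\|\sigma\|_r}\cdot\frac{\|\sigma\|_r}{\|\sigma\|_p}\le\frac{\|\mathcal A_\kappa(\omega_x)\|_q}{\|\omega_x\|_r}\cdot\frac{\|\omega_x\|_r}{\|\omega_x\|_p},
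$$
so the vacuum is optimal. ∎

## IV. Conclusions

The noise of a product of one-mode phase-covariant Gaussian channels limits how fast the output spectrum can fall. The vacuum minimizes the ratio of each eigenvalue to the largest one, and maximizes the ratio of the $q$ norm to the $p$ norm for $1\le p<q$. For one mode it also maximizes every gap between consecutive levels. This determines the norms of the amplifier on noisy states.

Two questions remain open here. We have not proved (13) for many modes and $p<1$, where our argument would need Theorem 3 with $\theta>1$. We have also not classified the cases of equality.

## Appendix

In Lemmas 7–11, $0<\theta<1$, all states have finite energy, and one of the $n$ modes is fixed. For a state $\tau$, a trace-class operator $\delta$ and $s>0$, define
$$
Q_s(\delta|\tau)=\sum_{i,j}\frac{|\delta_{ij}|^2}{\tau_i+s\tau_j}
=\sup_X\Big\{2\operatorname{Re}\operatorname{Tr}X^\dagger\delta-\operatorname{Tr}\tau XX^\dagger-s\operatorname{Tr}\tau X^\dagger X\Big\}. \tag{15}
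$$
The matrix elements are taken in the eigenbasis of $\tau$, and $X$ ranges over bounded operators. We apply $Q_s$ to the trace-class operators
$$
d_z(\tau)=a\tau-z\,\tau a,\qquad 0<z\le1,
$$
and put $I_s(\tau)=Q_s(d_1(\tau)|\tau)$. For regular states $I_s(\tau)=\langle(u-1)^2/(u+s)\rangle_\tau$. In particular $I_s(\omega_z)=(1-z)/(1+sz)$.

For any instrument $\{\Lambda_y\}$, and in particular for any channel, we have the standard monotonicity [18]
$$
\int Q_s\big(\Lambda_y(\delta)\,\big|\,\Lambda_y(\tau)\big)\,dy\le Q_s(\delta|\tau), \tag{16}
$$
where $Q_s$ is extended homogeneously to unnormalized states. To see this, take a bounded measurable family $X_y$, insert $X=\int\Lambda_y^\dagger(X_y)\,dy$ in (15), and use the Schwarz inequality for unital completely positive maps.

**Lemma 7.** *With $d\mu(s)=\frac{\sin\pi\theta}{\pi}\frac{s^\theta}{1+s}\,ds$, we have $J_\theta=\int_0^\infty I_s\,d\mu(s)$. The functional $J_\theta$ is lower semicontinuous in trace norm. For $0<z<1$ and $N=z/(1-z)$,*
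$$
Q_s(d_z(\tau)|\tau)=\Big(\frac{1+sz}{1+s}\Big)^2\big(I_s(\tau)-I_s(\omega_z)\big)+\frac{(1-z)^2}{1+s}\big(E(\tau)-N\big). \tag{17}
$$

*Proof.* For regular states, the first claim follows from $(u^\theta-1)/(u-1)=\int d\mu(s)/(u+s)$. For other states, $I_s$ has a positive lower bound independent of $s$, and $\mu$ has infinite mass.

In (15) we may restrict to operators $X$ with finitely many nonzero Fock matrix elements. Then $I_s$ is a supremum of continuous functions of $\tau$, and Fatou's lemma gives the semicontinuity of $J_\theta$.

For (17), multiply the identity
$$
\frac{(\tau_j-z\tau_i)^2}{\tau_i+s\tau_j}=\Big(\frac{1+sz}{1+s}\Big)^2\Big[\frac{(\tau_i-\tau_j)^2}{\tau_i+s\tau_j}-\frac{1-z}{1+sz}(\tau_i-\tau_j)\Big]+\frac{1-z}{1+s}(\tau_j-z\tau_i)
$$
by $T_{ij}$, sum, and use (3). ∎

**Lemma 8.** *Apply the instrument with parameters (12) to $\tau$, and put $\gamma=\eta/\kappa=1-t/(1-z)$. For the chosen mode,*
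$$
\mathbb E\,E(\tau_y)-N=\gamma\,\big(E(\tau)-N\big),\qquad
\mathbb E\,J_\theta(\tau_y)-J_\theta(\omega_z)\le\gamma\,\big(J_\theta(\tau)-J_\theta(\omega_z)\big).
$$
*For every other mode, the average energy is unchanged and the average Fisher information does not increase.*

*Proof.* Let $a'$ be the amplified mode, which has energy $\kappa E(\tau)+\kappa-1$. Let $e$ be the vacuum port of the beamsplitter and $f$ the vacuum ancilla of the heterodyne measurement. The final mode is
$$
\sqrt\eta\,a'-\sqrt t\,e-\nu\,(\sqrt t\,a'+\sqrt\eta\,e+f^\dagger).
$$
The coefficient of $a'$ is $\sqrt\eta/\kappa$. The average energy is therefore
$$
\frac\eta{\kappa^2}\big(\kappa E(\tau)+\kappa-1\big)+\nu^2=\gamma E(\tau)+(1-\gamma)N .
$$

We next follow $d_z$ through the instrument. The identities below hold for finite Fock support, and extend to finite energy by truncation. Displacement covariance and (1) give
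$$
\mathcal A_\kappa([a,\tau])=\sqrt\kappa\,[a,\mathcal A_\kappa(\tau)],\qquad\mathcal A_\kappa(\tau a)=\mathcal A_\kappa(\tau)\,a/\sqrt\kappa . \tag{18}
$$
Hence $\mathcal A_\kappa(d_z(\tau))=\sqrt\kappa\,d_w(\mathcal A_\kappa(\tau))$. The second step has one Kraus operator per outcome,
$$
B_y=\pi^{-1/2}e^{-|y|^2/2}\,\eta^{a^\dagger a/2}\,e^{\sqrt t\,\bar y a}.
$$
It satisfies $B_ya=aB_y/\sqrt\eta$ and $aB_y^\dagger=B_y^\dagger(\sqrt\eta\,a+\sqrt t\,y)$. With $\zeta=B_y\mathcal A_\kappa(\tau)B_y^\dagger$, we obtain
$$
B_y\,d_w(\mathcal A_\kappa(\tau))\,B_y^\dagger=\frac{(a-\nu y)\,\zeta-z\,\zeta\,(a-\nu y)}{\sqrt\eta}.
$$
The displacement removes $\nu y$. The whole instrument thus satisfies $\Lambda_y(d_z(\tau))=d_z(\Lambda_y(\tau))/\sqrt\gamma$, and (16) gives
$$
\mathbb E\,Q_s(d_z(\tau_y)|\tau_y)\le\gamma\,Q_s(d_z(\tau)|\tau).
$$
Insert (17) on both sides. The energy terms cancel, leaving
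$$
\mathbb E\,I_s(\tau_y)\le\gamma I_s(\tau)+(1-\gamma)I_s(\omega_z).
$$
Integration against $\mu$ proves the inequality for $J_\theta$.

The instrument preserves the average state of the other modes, and commutes with left and right multiplication by their ladder operators. The last claim then follows from (16). ∎

**Lemma 9.** *If $J_\theta(\tau)<\infty$ and $\mathcal A_\kappa$ acts on the chosen mode, then*
$$
S(\mathcal A_\kappa(\tau))-S(\tau)\le\langle u\ln u\rangle_\tau\,\ln\kappa<\infty .
$$

*Proof.* Put $\tau(r)=\mathcal A_{e^r}(\tau)$. By (16) and (18), $I_s(\tau(r))\le I_s(\tau)$. So $J_\theta(\tau(r))$ is finite and $\tau(r)$ is regular. The identity
$$
u\ln u=u-1+\int_0^\infty\frac{(u-1)^2}{u+s}\,\frac{s\,ds}{(1+s)^2}
$$
then gives $\langle u\ln u\rangle_{\tau(r)}\le\langle u\ln u\rangle_\tau$, and the latter is finite by (4). Since $u\ln u\ge-1/e$, the quantity $\langle u|\ln u|\rangle_{\tau(r)}$ is bounded for $r$ in bounded intervals.

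For $\delta>0$, define the concave function $h_\delta$ by $h_\delta(0)=0$ and $h_\delta'(v)=-1-\ln\max(v,\delta)$. The function $S_\delta(r)=\operatorname{Tr}h_\delta(\tau(r))$ is continuous, and increases to $S(\tau(r))$ as $\delta\to0$.

Fix $r$, and let $\tau_i,\psi_i,T_{ij}$ refer to $\tau(r)$. Only finitely many of the numbers $G_i=\ln\max(\tau_i/\delta,1)\ge0$ are nonzero. Klein's inequality gives
$$
S_\delta(r+\epsilon)-S_\delta(r)\le\sum_iG_i\big(\tau_i-\langle\psi_i|\tau(r+\epsilon)|\psi_i\rangle\big).
$$
Keep only the Kraus operators $M_0$ and $M_1$ of $\mathcal A_{e^\epsilon}$. For $\tau_i>0$, Jensen's inequality gives $\langle\psi_i|M_0|\psi_i\rangle^2\ge1-\epsilon\sum_jT_{ij}$, and so
$$
\langle\psi_i|\tau(r+\epsilon)|\psi_i\rangle\ge\tau_i-\epsilon\,\tau_i\sum_jT_{ij}+\epsilon\sum_j\tau_jT_{ji}+o(\epsilon).
$$
The upper right derivative of $S_\delta$ is therefore at most $\sum_{i,j}\tau_iT_{ij}(G_i-G_j)$.

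Since $|G_i-G_j|\le|\ln(\tau_i/\tau_j)|$, this sum is bounded by $\langle u|\ln u|\rangle_{\tau(r)}$ and tends to $\langle u\ln u\rangle_{\tau(r)}$ as $\delta\to0$. A continuous function whose upper right derivative is bounded above increases by at most the integral of that derivative. We integrate over $0\le r\le\ln\kappa$ and let $\delta\to0$ with the reverse Fatou lemma. ∎

**Lemma 10.** *If $\tau$ is regular and $\operatorname{Tr}\tau a=0$, the instrument with parameters (12) satisfies*
$$
\liminf_{t\to0}\frac{S(\mathcal A_\kappa(\tau))-\mathbb E\,S(\tau_y)}t\ge\langle\ell(u)\rangle_\tau .
$$

*Proof.* Purify $\tau$ as $\Psi=\sum_{\tau_i>0}\sqrt{\tau_i}\,\psi_i\otimes|i\rangle_R$, and let $R'$ be the idler of the amplifier. The joint state of the $n$ modes and $RR'$ is pure after the amplifier, and remains pure after conditioning on $y$. The numerator is therefore the Holevo information between $y$ and $RR'$. Discarding $R'$ bounds it below by $\mathbb E\,D(\rho_y\|\rho_R)$. Here $D$ is the relative entropy, $\rho_R$ is the state of $R$, and $\rho_y$ is its conditional state.

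The squeezing parameter is $\sqrt{Nt}+o(\sqrt t)$, and the beamsplitter angle is $\sqrt t+o(\sqrt t)$. Since the energy is finite, the initial vector lies in the domains of both generators. Before the measurement, the global vector is thus
$$
\Psi|0,0\rangle+\sqrt{Nt}\;a^\dagger\Psi|1,0\rangle+\sqrt t\;a\Psi|0,1\rangle+o(\sqrt t),
$$
where the labels refer to the idler and to the reflected beam.

Let $V$ be the partial trace of $a|\Psi\rangle\langle\Psi|$ over the $n$ modes. Then $|V_{ji}|^2=\tau_i\tau_jT_{ij}$ and $\operatorname{Tr}V=0$. For each fixed $y$, the probability density tends to $e^{-|y|^2}/\pi$, and in trace norm
$$
\rho_y=\rho_R+\sqrt t\,(\bar yV+yV^\dagger)+o(\sqrt t).
$$

Apply to $R$ the channel that keeps the first $m\times m$ block and sends the remaining weight, if any, to one extra level. The relative entropy does not increase, and the reference state is now faithful and finite-dimensional. We expand the relative entropy to second order and apply Fatou's lemma in $y$. The limit inferior is then at least
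$$
\sum_{i,j<m}\tau_i\tau_jT_{ij}\,\frac{\ln\tau_i-\ln\tau_j}{\tau_i-\tau_j}=\sum_{i,j<m}\tau_jT_{ij}\,\ell(\tau_i/\tau_j).
$$
Letting $m$ increase to the rank of $\tau$ proves the claim, since $\ell(0)=0$. ∎

**Lemma 11.** *Suppose $J_\theta(\tau)=J_\theta(\omega_z)$ with $0<z<1$, and put $N=z/(1-z)$. Then $\langle(1-zu)\ell(u)\rangle_\tau\ge0$ and $E(\tau)\ge N$. If $E(\tau)=N$, then $\tau$ is the tensor product of $\omega_z$ with a state of the other modes.*

*Proof.* The hypothesis and $\langle u-1\rangle_\tau=1$ give $\langle(u-1)(1-(zu)^\theta)\rangle_\tau=0$. Let $L(u)=(u-1)/\ln u=\int_0^1u^r\,dr$, and consider
$$
H(u)=\frac{(u-1)\big(1-(zu)^\theta\big)}{(1-zu)\,\ell(u)}=\Big(1-\frac1u\Big)\cdot\theta L\big((zu)^\theta\big)\cdot\frac{L(u)}{L(zu)} .
$$
For $u\le1$ we have $H(u)\le0$. For $u>1$ the three factors are positive and increasing, the last one because $\ln L$ is convex in $\ln u$. So $H(1/z)>0$, and $H(1/z)-H(u)$ has the sign of $1-zu$. It follows that
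$$
H(1/z)\,(1-zu)\,\ell(u)\ge(u-1)\big(1-(zu)^\theta\big)
$$
for all $u\ge0$. Applying $\langle\cdot\rangle_\tau$ gives the first claim.

If $E(\tau)<N$, then (17) gives $I_s(\tau)>I_s(\omega_z)$ for all $s$, contrary to the hypothesis. If $E(\tau)=N$, the same argument forces $d_z(\tau)=0$. The blocks $\tau_{k,l}$ of $\tau$ in the Fock basis of the chosen mode then satisfy
$$
\sqrt{k+1}\,\tau_{k+1,l}=z\sqrt l\,\tau_{k,l-1}.
$$
Together with $\tau=\tau^\dagger$, this gives $\tau_{k,l}=\delta_{kl}\,z^k\,\tau_{0,0}$. ∎

The last lemma is proved in the Appendix of [1] for $q<3/2$. The argument below removes that restriction.

**Lemma 12.** *Let $\kappa>1$ and $1<p<q<\infty$. The function $\phi(z,q)$ is strictly decreasing in $z$. The logarithmic derivative of $\|\mathcal A_\kappa(\omega_z)\|_q/\|\omega_z\|_p$ is*
$$
\frac{\phi(z,p)-\phi(z',q)}{1-z},
$$
*and it has exactly one zero in $(0,1)$, where it passes from positive to negative.*

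*Proof.* The derivative of $\phi(z,q)$ has the sign of $1+q(z-1)-z^q<0$. The formula for the logarithmic derivative is a direct computation. Its numerator is positive at $z=0$ and tends to $1/q-1/p<0$ as $z\to1$, so only uniqueness remains.

Put $v=1-z$ and $h(z,p)=1/\phi(z,p)-1$, so that $z^{p-1}=h/(h+v)$. Then
$$
\frac{\partial\ln h}{\partial\ln v}=1-\frac{(p-1)(h+v)}{1-v}=1-W_h(v),\qquad W_h(v)=\frac{(h+v)\ln(1+v/h)}{-(1-v)\ln(1-v)} .
$$
The exponent $p$ has disappeared from $W_h$. At fixed $h$, the numerator of $W_h$ is strictly convex, its denominator is positive and concave on $(0,1)$, and both vanish at $v=0$. So $W_h$ is strictly increasing.

At any zero we have $h(z,p)=h(z',q)=h$ and $1-z'=v/\kappa$. Therefore
$$
\frac{\partial}{\partial\ln v}\ln\frac{h(z,p)}{h(z',q)}=W_h(v/\kappa)-W_h(v)<0 .
$$
All zeros are thus simple and are crossed in the same direction, so there is only one. ∎

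## References

[1] G. De Palma, D. Trevisan and V. Giovannetti, *Gaussian states minimize the output entropy of one-mode quantum Gaussian channels*, arXiv:1610.09970.

[2] G. De Palma, D. Trevisan and V. Giovannetti, *The one-mode quantum-limited Gaussian attenuator and amplifier have Gaussian maximizers*, arXiv:1610.09967.

[3] A. S. Holevo, *Quantum Systems, Channels, Information* (De Gruyter, 2013).

[4] A. Mari, V. Giovannetti and A. S. Holevo, Nat. Commun. **5**, 3826 (2014).

[5] V. Giovannetti, A. S. Holevo and R. García-Patrón, Commun. Math. Phys. **334**, 1553 (2015).

[6] V. Giovannetti, A. S. Holevo and A. Mari, Theor. Math. Phys. **182**, 284 (2015).

[7] Z. Van Herstraeten, M. G. Jabbour and N. J. Cerf, *Majorization ladder in bosonic Gaussian channels*, arXiv:2209.08384.

[8] OpenAI, *The entropy photon-number inequality*, preprint (2026), github.com/openai/math.

[9] S. Beigi and H. Mehrabi, *From qubit tensorization to Gaussian optimizers in bosonic systems*, arXiv:2610.28902.

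[10] Y. Gao and G. Adesso, *Gaussian is all you need: Rényi optimizers and optical channel simulation*, arXiv:2611.33955.

[11] E. A. Carlen, J. Funct. Anal. **97**, 231 (1991).

[12] S. Janson, Ark. Mat. **21**, 97 (1983).

[13] F. Nicola and P. Tilli, Invent. Math. **230**, 1 (2022).

[14] S. Huber, R. König and A. Vershynina, *Geometric inequalities from phase space translations*, arXiv:1606.08603.

[15] S. Beigi and S. Rahimi-Keshari, *A meta logarithmic-Sobolev inequality for phase-covariant Gaussian quantum channels*, Ann. Henri Poincaré (2025).

[16] E. A. Carlen and J. Maas, J. Funct. Anal. **273**, 1810 (2017).

[17] H. Qi, M. M. Wilde and S. Guha, *On the minimum output entropy of single-mode phase-insensitive Gaussian channels*, arXiv:1607.05262.

[18] D. Petz, Linear Algebra Appl. **244**, 81 (1996); A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).

[19] D. J. Newman and H. S. Shapiro, Bull. Amer. Math. Soc. **72**, 971 (1966).
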